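# Double Prevention and the Difference Measure of Causal Strength: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Sprenger's representation theorem for the difference measure of causal strength. The theorem concerns measures for binary variables that depend continuously on the base rate of the cause and on the two interventional probabilities of the effect. If such a measure ranks competing causes by the difference they make, and multiplies along causal chains, then it is ordinally equivalent to the difference of those two probabilities. The proof represents every positive causal link as a chain of two preventers. This leaves a single unknown function of one variable, and it removes the need to extend the measure to numbers that are not probabilities. I also repair the step in which the base rate is eliminated.

**Contents**

1 Introduction
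2 The Framework: Binary Causal Bayes Nets
3 The Representation Theorem
4 Application: Base Rates and Confounding
5 Discussion
A Proofs

## 1 Introduction

Some causes are stronger than others, and probability offers many ways of saying by how much. We may compare the chances of an effect with and without its cause by subtracting them (Eells, 1991), by dividing them (Lewis, 1986), or by normalizing their difference (Cheng, 1997). These proposals disagree even about which of two causes is the stronger one (see Fitelson and Hitchcock, 2011).

Sprenger (2016) approaches the choice axiomatically.[^1] The central result among his six representation theorems is Theorem 3, which characterizes the measure he recommends. Given two general conditions, it says that a measure which multiplies along causal chains must rank causes as the **difference measure** does. That theorem is my subject.

Sprenger's proof derives a functional equation in four variables, collects five auxiliary facts, and combines them in a final calculation. This calculation evaluates the measure at "probabilities" such as $-1$ and $1/y$. It therefore needs an extension from the unit square to the plane that preserves the functional equation. The extension is announced in his footnote 8, but not constructed.

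No extension is required, and Table 1 shows why. Each pair lists the probability of an effect with and without its cause.

| | First link | Second link | Whole chain |
|---|---|---|---|
| Two preventers | $(0,\ 1/3)$ | $(0,\ 3/5)$ | $(3/5,\ 2/5)$ |
| Two producers | $(1/3,\ 0)$ | $(3/5,\ 0)$ | $(1/5,\ 0)$ |

*Table 1: Two chains that raise the probability of their effect by 1/5.*

Each link in the first row is the link below it with its entries exchanged. As we will see, such an exchange only flips the sign of causal strength. The two signs cancel in the product, so a rise from $2/5$ to $3/5$ is exactly as strong as a rise from $0$ to $1/5$. Every rise in probability can be treated in this way.

Section 2 fixes the framework. Section 3 states the theorem and explains the argument, and Section 4 examines the role of base rates. Section 5 relates the proof to earlier work. Complete proofs are in the appendix.

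## 2 The Framework: Binary Causal Bayes Nets

A **causal model** is a directed acyclic graph of binary variables, together with the probability of each variable given each configuration of its parents. The intervention $do(\mathrm C)$ makes C true and leaves the probability tables of all other variables untouched (Pearl, 2000). Variables are set in italics, and the corresponding propositions in roman type.

Table entries may be any numbers in $[0,1]$. This agrees with Sprenger, who uses deterministic links in his proof and admits extreme base rates in his footnote 7.

For a cause C and an effect E, write

$$c=p(\mathrm C),\qquad x=p(\mathrm E\mid do(\mathrm C)),\qquad y=p(\mathrm E\mid do(\neg\mathrm C)).$$

I call $c$ the **base rate** and $(x,y)$ the **profile** of C for E. A **preventer** is a link with a profile of the form $(0,s)$: the cause excludes an effect that would otherwise have probability $s$.

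One calculation will be used repeatedly. If the links of the chain $C\to X\to E$ have profiles $(a,b)$ and $(x,y)$, then by the law of total probability, the profile of C for E is

$$\bigl(y+a(x-y),\ \ y+b(x-y)\bigr). \tag{1}$$

## 3 The Representation Theorem

### 3.1 The Adequacy Conditions

A measure of causal strength assigns a real number $\eta(\mathrm C,\mathrm E)$ to a cause and an effect in a model. The following conditions are Sprenger's, in the present notation.

**Formality** There is a continuous $f:[0,1]^3\to\mathbb R$ such that $\eta(\mathrm C,\mathrm E)=f(c,x,y)$ in every model.

**Difference-Making** There is a continuous $g:[0,1]^2\to\mathbb R$, nondecreasing in its first argument, nonincreasing in its second, and constant in neither, with the following property. Whenever $\mathrm C_1$ and $\mathrm C_2$ have profiles $(x_1,y_1)$ and $(x_2,y_2)$ for the same effect E in the same model,

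$$\eta(\mathrm C_1,\mathrm E)>\eta(\mathrm C_2,\mathrm E)\quad\text{if and only if}\quad g(x_1,y_1)>g(x_2,y_2).$$

**Multiplicativity on Single Paths** In every model with graph $C\to X\to E$,

$$\eta(\mathrm C,\mathrm E)=\eta(\mathrm C,\mathrm X)\cdot\eta(\mathrm X,\mathrm E).$$

I read these conditions weakly, so that the theorem covers their stronger readings as well. Monotonicity need not be strict, Difference-Making makes no comparisons across models, and Multiplicativity is required only in models with three variables.

Just two consequences of Difference-Making will be needed. For causes of one effect in one model:

- **(D1)** Causes with the same profile are equally strong.
- **(D2)** A cause with profile $(1,0)$ is stronger than a cause with profile $(0,1)$.

(D1) holds because neither cause has the greater value of $g$. (D2) holds because $g(1,0)$ and $g(0,1)$ are the maximum and the minimum of a nonconstant function.

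### 3.2 Double Prevention and the Difference Measure

Call two measures **ordinally equivalent** when they order cause–effect pairs in the same way.

**Theorem 1 (Representation Theorem for $\eta_d$; Sprenger, 2016, Theorem 3)** *If $\eta$ satisfies Formality, Difference-Making and Multiplicativity on Single Paths, then $\eta$ is ordinally equivalent to*

$$\eta_d(\mathrm C,\mathrm E)=p(\mathrm E\mid do(\mathrm C))-p(\mathrm E\mid do(\neg\mathrm C)).$$

The proof first shows that the strength of a preventer $(0,s)$ depends on $s$ alone. Call it $-h(s)$. By (1), a chain of two preventers $(0,s)$ and $(0,t)$ has the profile $(t,\ t-st)$. Every profile with $x\ge y$ has this form, with $x-y=st$. Its strength is $h(s)h(t)$, and a second chain shows that this equals $h(st)$. So causal strength is $h(x-y)$. Continuity then makes $h$ strictly increasing.

The proof also identifies the admissible scales.

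**Corollary 1 (Admissible Scales)** *A measure satisfies the three conditions of Section 3.1 if and only if $\eta=\operatorname{sgn}(\eta_d)\,|\eta_d|^r$ for some $r>0$.*

## 4 Application: Base Rates and Confounding

Formality allows causal strength to depend on the base rate. To exclude this by (D1), we need a model in which two causes have the same profile and different base rates.

Sprenger uses a collider $C_1\to E\leftarrow C_2$ for this purpose. However, a cause without parents is **unconfounded**, by which I mean that

$$p(\mathrm E)=cx+(1-c)y.$$

If two such causes share the profile $(x,y)$, then $(c_1-c_2)(x-y)=0$. So the required collider exists only when $x=y$.

An example with confounding does the job. Suppose that vaccination (C) and exposure to a virus (U) are independent. An immune response (D) occurs exactly in those who are vaccinated and exposed. Illness (E) occurs exactly in those who are exposed and have no immune response. Enforcing either vaccination or the immune response rules out illness, and suppressing either one makes all exposed people ill. Thus C and D have the same profile, although D is typically rarer. This is the model used in the appendix.

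The next result shows that the use of confounding cannot be avoided. It is not needed for Theorem 1.

**Proposition 1 (The Need for Confounding)** *The measure*

$$\eta^*(\mathrm C,\mathrm E)=(x-y)\,\frac{1+c}{1+cx+(1-c)y}$$

*satisfies Formality and Multiplicativity on Single Paths as stated in Section 3.1, and it satisfies Difference-Making restricted to unconfounded causes. It is not ordinally equivalent to $\eta_d$.*

If Difference-Making is strengthened so that it compares causes across models, the base rate drops out immediately. On that reading, neither the collider nor the vaccination model is needed.

## 5 Discussion

The closest earlier argument is Sprenger's own, and I retain several of its ideas. Equation (2) below is a special case of his chain equation, with base rates left in. The multiplicativity of $h$, its normalization and the rule for flipping signs have counterparts in his Facts 1–3 and 5. All of these are derived afresh here. The simplification comes from routing the argument through double prevention, as Table 2 summarizes.

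| | Sprenger (2016) | Present proof |
|---|---|---|
| Base rate must first be removed for | all profiles | preventers only |
| Function to be determined | two variables | one variable |
| Arguments outside $[0,1]$ | needed | none |
| Reduction to $x-y$ | five facts, an extension and a further calculation | three substitutions in one equation and a sign check |
| Strict increase in $x-y$ | no separate argument | proved from continuity |

*Table 2: The two proofs compared.*

Other ingredients have a history, too. I borrow the term "double prevention" from Hall (2004). A profile is a $2\times2$ stochastic matrix, or binary channel, and $x-y$ is its determinant. For the algebra of such channels, see Martin et al. (2010) and Mislove (2012). Preventers are Z-channels up to relabeling, and splitting a channel into two of them is an elementary triangular factorization for which I claim no novelty. Characterizations of functions of the determinant on the set of all square matrices are classical (e.g., Nakano, 1932), but they do not apply directly to a function defined only on stochastic matrices. Finally, Step 3 and Corollary 1 use standard reasoning about Cauchy's multiplicative equation (Aczél, 1966). No result from these sources is assumed in the appendix.

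The proof also shows which commitment drives the theorem. Anyone who holds that a rise from $0$ to $1/5$ reflects a stronger cause than a rise from $2/5$ to $3/5$ must distinguish the two rows of Table 1. If strength depends on the profile alone, this means giving up either the sign symmetry between producers and preventers or multiplication along one of those two chains.

## A Proofs

**Proof of Theorem 1:** Let $f$ be the function from Formality, and put $h(s)=-f(0,0,s)$. The function $h$ is continuous. The letters $c,s,t,x,y$ range over $[0,1]$.

*Step 1: Every preventer $(0,s)$ has strength $-h(s)$.* Take parentless variables $C$ and $U$ with $p(\mathrm C)=c$ and $p(\mathrm U)=s$, and add the deterministic mechanisms

$$D:=C\wedge U,\qquad E:=U\wedge\neg D.$$

Under $do(\mathrm C)$ or $do(\mathrm D)$, E is false. Under $do(\neg\mathrm C)$ or $do(\neg\mathrm D)$, E holds exactly when U does. So C and D both have the profile $(0,s)$ for E, with base rates $c$ and $cs$. By (D1), $f(c,0,s)=f(cs,0,s)$. For $s<1$, iteration gives

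$$f(c,0,s)=\lim_{n\to\infty}f(cs^n,0,s)=-h(s).$$

By continuity, $f(c,0,s)=-h(s)$ holds for $s=1$ as well.

*Step 2: Strength depends only on $x-y$.* Consider the chain $C\to X\to E$ with $p(\mathrm C)=c$ and links $(0,s)$ and $(x,y)$. Equation (1), Multiplicativity and Step 1 give

$$f\bigl(c,\ y,\ y+s(x-y)\bigr)=-h(s)\,f\bigl(s(1-c),\ x,\ y\bigr). \tag{2}$$

Substitute, in turn, $(x,y)=(0,t)$, then $(x,y)=(t,0)$, then $s=1$:

$$f(c,\ t,\ t-st)=h(s)h(t), \tag{3}$$

$$h(st)=h(s)h(1)h(t), \tag{4}$$

$$f(c,y,x)=-h(1)\,f(1-c,x,y). \tag{5}$$

For (4), I have used $f(\,\cdot\,,t,0)=h(1)h(t)$, which is (3) with $s=1$.

By (4), $h(1)=h(1)^3$. In a chain with both links equal to $(0,1)$, the profiles of C and X for E are $(1,0)$ and $(0,1)$, so (D2) gives $h(1)^2>-h(1)$. This excludes the values $0$ and $-1$. Hence $h(1)=1$, and (4) becomes $h(st)=h(s)h(t)$.

Now let $x\ge y$. Put $t=x$ and choose $s\in[0,1]$ with $st=x-y$. Then (3) and (5) yield, for every $c$,

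$$f(c,x,y)=h(x-y),\qquad f(c,y,x)=-h(x-y). \tag{6}$$

The case $x=y$ shows that $h(0)=0$.

*Step 3: $h$ is strictly increasing.* Let $0\le u<v\le1$. Since $h(u/v)^n=h((u/v)^n)\to h(0)=0$, we have $h(u/v)<1$. Since $h(v^{1/n})\to h(1)=1$, taking $n$ large gives $h(v)=h(v^{1/n})^n>0$. Therefore

$$h(u)=h(u/v)\,h(v)<h(v).$$

It follows that $H(d)=\operatorname{sgn}(d)\,h(|d|)$ is strictly increasing on $[-1,1]$. By (6), $\eta=H(\eta_d)$, so the two measures are ordinally equivalent. q.e.d.

**Proof of Corollary 1:** Suppose the three conditions hold. By Step 3, $0<h(1/2)<1$, so $h(1/2)=2^{-r}$ for some $r>0$. For positive integers $m$ and $n$, multiplicativity gives $h(2^{-m/n})^n=2^{-rm}$. As $h\ge0$, we get $h(t)=t^r$ on the dense set of points $t=2^{-m/n}$, and by continuity on all of $[0,1]$. Equation (6) gives the stated form.

Conversely, $\operatorname{sgn}(\eta_d)|\eta_d|^r$ satisfies Formality, and it satisfies Difference-Making with $g(x,y)=x-y$. By (1), the value of $\eta_d$ for a chain is $(a-b)(x-y)$. Since $d\mapsto\operatorname{sgn}(d)|d|^r$ preserves products, Multiplicativity follows. q.e.d.

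**Proof of Proposition 1:** The denominator of $\eta^*$ is at least $1$, so Formality holds.

Take a chain $C\to X\to E$ with links $(a,b)$ and $(x,y)$, and let $c,c',c''$ be the probabilities of C, X and E. Then

$$\eta^*(\mathrm C,\mathrm X)\,\eta^*(\mathrm X,\mathrm E)=(a-b)\frac{1+c}{1+c'}\cdot(x-y)\frac{1+c'}{1+c''}=(a-b)(x-y)\frac{1+c}{1+c''}=\eta^*(\mathrm C,\mathrm E).$$

For an unconfounded cause, $c(x-y)=p(\mathrm E)-y$, and hence

$$\eta^*(\mathrm C,\mathrm E)=\frac{x-2y+p(\mathrm E)}{1+p(\mathrm E)}.$$

So unconfounded causes of one effect in one model are ranked by $g(x,y)=x-2y$, as the restricted form of Difference-Making requires.

Finally, take the chain with $c=1/3$ and both links equal to $(0,1)$. Each link has $\eta_d=-1$, whereas $\eta^*(\mathrm C,\mathrm X)=-4/5$ and $\eta^*(\mathrm X,\mathrm E)=-5/4$. So $\eta^*$ and $\eta_d$ are not ordinally equivalent. q.e.d.

## References

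Aczél, J. (1966). *Lectures on Functional Equations and Their Applications*. Academic Press, New York.

Cheng, P. W. (1997). From Covariation to Causation: A Causal Power Theory. *Psychological Review*, 104(2):367–405.

Eells, E. (1991). *Probabilistic Causality*. Cambridge University Press, Cambridge.

Fitelson, B. and Hitchcock, C. (2011). Probabilistic Measures of Causal Strength. In Illari, P. M., Russo, F., and Williamson, J., editors, *Causality in the Sciences*, pages 600–627. Oxford University Press, Oxford.

Hall, N. (2004). Two Concepts of Causation. In Collins, J., Hall, N., and Paul, L. A., editors, *Causation and Counterfactuals*. MIT Press, Cambridge, MA.

Lewis, D. (1986). *Philosophical Papers, Volume 2*. Oxford University Press, Oxford.

Martin, K., Moskowitz, I. S., and Allwein, G. (2010). Algebraic Information Theory for Binary Channels. *Theoretical Computer Science*, 411:1918–1927.

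Mislove, M. (2012). Probabilistic Monads, Domains and Classical Information. arXiv:1207.7150.

Nakano, H. (1932). Über eine stetige Matrixfunktion. *Proceedings of the Imperial Academy*, 8(6):217–219.

Pearl, J. (2000). *Causality*. Cambridge University Press, Cambridge.

Sprenger, J. (2016). Foundations of a Probabilistic Theory of Causal Strength. Manuscript of November 18, 2016.

Sprenger, J. (2018). Foundations of a Probabilistic Theory of Causal Strength. *The Philosophical Review*, 127(3):371–398. doi:10.1215/00318108-6718797.

[^1]: A revised version appeared as Sprenger (2018), with its proofs in a separate online appendix that I have not been able to consult. All numbering, comparisons and criticisms refer to the 2016 text.
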